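# A Short Proof of Parameter Convergence Under Self-Regulating Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oveissi and Goel showed that recursive least squares identifies a stable, minimal, noise-free linear plant when the probing amplitude is a power of the largest eigenvalue of the covariance matrix, even though this amplitude tends to zero. Their proof combines a lower bound on the information gained over a window with the martingale strong law of large numbers. This paper gives a proof that needs neither. The limit of the covariance matrix asymptotically annihilates the regressor, and a single variance computation then forces this limit to be zero almost surely. The proof assumes a minimal, noise-free, single-input, single-output plant of known order, a bounded nominal input, and bounded probing noise with conditional mean zero and conditional variance one. It recovers the full theorem, does not use stability of the plant, and allows the nominal input to depend on past data.

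***keywords:*** system identification, recursive least squares, vanishing excitation, almost sure convergence.

## I. Introduction

A probing signal lets an estimator learn a plant, but it also disturbs that plant, so its amplitude should fade as the estimate improves. The amplitude can be reduced on a prescribed schedule [2] or adjusted using measured errors [3], [4]. Oveissi and Goel [1] instead make it a power of the largest eigenvalue of the recursive least-squares (RLS) covariance. For a stable, minimal, noise-free plant with bounded nominal input and bounded white probing noise, they prove that the amplitude vanishes and the estimate converges to the true parameter almost surely [1, Thm. 1].

The proof in [1], which appears to be the only earlier one, shows that information accumulates. It bounds the regressor using stability, and then compares the amplitudes within a window of samples. An impulse-response expansion and a compactness argument give a lower bound on the conditional expected information in each window. Finally, the martingale strong law converts these expectations into growth along sample paths.

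This paper starts from the limit $P_\infty$ of the covariance, which always exists. Multiplied by $P_\infty$, the regressor tends to zero. If $P_\infty\ne0$, it follows that a nontrivial combination of consecutive inputs tends to zero. But the amplitude then has a positive limit, so the newest input in that combination carries fresh noise whose variance does not vanish. Turning this conflict into a proof takes one conditional expectation and the bounded convergence theorem. None of the four steps above is needed.

The two deterministic ingredients are classical. The relation between the limiting covariance and the unexcited directions is studied in [5]–[7]. Transferring excitation from the input to the regressor by means of the plant equation and coprimeness is the method of [8]–[10]. The conditional variance of the probing noise is also the source of information in [1], and the elementary passage from covariance decay to the remaining conclusions follows [1]. The contribution here is the argument that joins these ingredients. Every step is proved below, and the references serve only to give credit.

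Section II proves the two deterministic lemmas, and Section III lists the assumptions. Section IV states the convergence results, whose proofs are in the Appendix. Section V works two examples, and Section VI concludes.

## II. Mathematical Preliminaries

### A. Recursive Identification and the Limiting Covariance

Let $q$ be the forward shift, and consider the scalar plant

$$
A(q)y_k=B(q)u_k, \tag{1}
$$

where $A(z)\triangleq\sum_{i=0}^n a_iz^{n-i}$ with $a_0=1$, and $B(z)\triangleq\sum_{i=1}^n b_iz^{n-i}$. The initial values are arbitrary. With

$$
\begin{aligned}
\theta&\triangleq[a_1\ \cdots\ a_n\ \ b_1\ \cdots\ b_n]^{\rm T},\\
\phi_k&\triangleq[-y_{k-1}\ \cdots\ -y_{k-n}\ \ u_{k-1}\ \cdots\ u_{k-n}]^{\rm T},
\end{aligned}
$$

the plant reads $y_k=\phi_k^{\rm T}\theta$ for $k\ge0$. Given $\hat\theta_0$ and a fixed $P_0\succ0$, the RLS estimator is

$$
\hat\theta_{k+1}=\hat\theta_k+\frac{P_k\phi_k}{1+\phi_k^{\rm T}P_k\phi_k}\,(y_k-\phi_k^{\rm T}\hat\theta_k), \tag{2}
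$$

$$
P_{k+1}=P_k-\frac{P_k\phi_k\phi_k^{\rm T}P_k}{1+\phi_k^{\rm T}P_k\phi_k}. \tag{3}
$$

The matrix inversion lemma turns (3) into $P_{k+1}^{-1}=P_k^{-1}+\phi_k\phi_k^{\rm T}$, so that

$$
P_k^{-1}=P_0^{-1}+\mathcal F_k,\qquad \mathcal F_k\triangleq\sum_{i=0}^{k-1}\phi_i\phi_i^{\rm T}. \tag{4}
$$

Throughout, $\|\cdot\|$ is the Euclidean norm or the matrix norm that it induces.

**Lemma II.1.** *For every sequence $\{\phi_k\}$, the matrices $P_k$ decrease to a limit $P_\infty\succeq0$, and $P_\infty\phi_k\to0$.*

*Proof.* By (3) and (4), $0\prec P_{k+1}\preceq P_k$. Hence the limit exists and $0\preceq P_\infty\preceq P_k$. The symmetric matrix $M\triangleq P_k^{-1/2}P_\infty P_k^{-1/2}$ has its eigenvalues in $[0,1]$, so $M^2\preceq M$, that is, $P_\infty P_k^{-1}P_\infty\preceq P_\infty$. Since $\mathcal F_k\preceq P_k^{-1}$, for all $k$,

$$
\sum_{i=0}^{k-1}\|P_\infty\phi_i\|^2=\operatorname{tr}(P_\infty\mathcal F_kP_\infty)\le\operatorname{tr}P_\infty .
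$$

The series converges, so its terms tend to zero. $\square$

### B. Elimination of the Output

Define $s_0,\ldots,s_{2n-1}\in\mathbb R^{2n}$ by

$$
\sum_{j=0}^{2n-1}s_jz^j\triangleq\big[-z^{n-1}B(z)\ \cdots\ -B(z)\ \ \ z^{n-1}A(z)\ \cdots\ A(z)\big]^{\rm T}. \tag{5}
$$

Up to order and signs, these vectors form the Sylvester matrix of $A$ and $B$.

**Lemma II.2.** *For all $k\ge0$,*

$$
\sum_{i=0}^{n}a_i\phi_{k+2n-i}=\sum_{j=0}^{2n-1}s_ju_{k+j}. \tag{6}
$$

*If $A$ and $B$ are coprime, then $s_0,\ldots,s_{2n-1}$ span $\mathbb R^{2n}$.*

*Proof.* Applying $A(q)$ to each entry of $\phi_{k+n}$ and using (1) gives (6).

Let $v$ be orthogonal to every $s_j$. By (5), $V_1B=V_2A$, where $V_1(z)\triangleq\sum_{i=1}^nv_iz^{n-i}$ and $V_2(z)\triangleq\sum_{i=1}^nv_{n+i}z^{n-i}$. By coprimeness, $A$ divides $V_1$, whose degree is less than $n$. Thus $V_1=0$, hence $V_2=0$, and so $v=0$. $\square$

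## III. Excitation Regulation Problem

The input is the sum of a nominal term and a probing term,

$$
u_k=\bar u_k+\sigma_kw_k. \tag{7}
$$

Let $\mathcal H_k$ be the $\sigma$-algebra generated by the inputs and outputs up to time $k$, including the initial values. The assumptions are as follows, with $\bar u$ and $\bar w$ deterministic constants.

- **(A1)** $A$ and $B$ are coprime.
- **(A2)** $\bar u_k$ is $\mathcal H_{k-1}$-measurable and $|\bar u_k|\le\bar u$.
- **(A3)** $|w_k|\le\bar w$, $\ \mathbb E[w_k\mid\mathcal H_{k-1}]=0$, and $\mathbb E[w_k^2\mid\mathcal H_{k-1}]=1$.

The setting of [1, Thm. 1] is a special case. There, the plant is stable, and $\bar u_k$ is deterministic and bounded. The noise $w_k$ is bounded, has zero mean and unit variance, and is independent of $\mathcal H_{k-1}$. Assumption (A1) says that $B/A$ has order exactly $n$, which is the minimality invoked in [1, App. D]. Example V.2 shows that it cannot be omitted.

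**Problem III.1.** Under (A1)–(A3), choose $\sigma_k$ from past data so that $\sigma_k\to0$ and $\hat\theta_k\to\theta$ almost surely.

## IV. Self-Regulating Excitation

The law proposed in [1] is

$$
\sigma_k=\sigma_0\left(\frac{p_k}{p_0}\right)^{\beta},\qquad p_k\triangleq\lambda_{\max}(P_k), \tag{8}
$$

where $\sigma_0>0$ and $\beta>0$. Both $P_k$ and $\sigma_k$ are $\mathcal H_{k-1}$-measurable. By Lemma II.1, $\sigma_k$ decreases from $\sigma_0$ to a limit $\sigma_\infty$, and

$$
P_\infty\ne0\quad\Longrightarrow\quad\sigma_\infty>0. \tag{9}
$$

**Proposition IV.1.** *Consider the plant (1) and the estimator (2), (3), with the input given by (7), (8). If (A1)–(A3) hold, then $P_\infty=0$ almost surely.*

*Proof.* See Appendix A. $\square$

The main result follows from this proposition by direct calculation. It contains [1, Thm. 1].

**Theorem 1.** *Consider the plant (1) and the estimator (2), (3), with the input given by (7), (8), and assume (A1)–(A3). Then, almost surely,*

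$$
\sigma_k\to0,\qquad p_k\to0,\qquad\lambda_{\min}(\mathcal F_k)\to\infty,\qquad\hat\theta_k\to\theta .
$$

*If $0<\beta<1$, then also $\sigma_k/p_k\to\infty$ almost surely.*

*Proof.* See Appendix B. $\square$

**Remark 1.** Stability is unnecessary because Lemma II.1 holds for unbounded regressors and the right side of (6) contains only inputs. For an unstable plant, the theorem asserts identification only, and the output may be unbounded.

**Remark 2.** The proof is qualitative. It gives no decay rate, and it bypasses the window bound of [1, Prop. IV.1] without reproving it.

## V. Examples

Both examples are analytical. Simulations of the law (8) can be found in [1].

**Example V.1.** *First-order plant.* Let $y_k=-ay_{k-1}+bu_{k-1}$, with $b\ne0$ and $a$ arbitrary. Then (6) becomes

$$
\phi_{k+2}+a\phi_{k+1}=\begin{bmatrix}-b\\a\end{bmatrix}u_k+\begin{bmatrix}0\\1\end{bmatrix}u_{k+1}=s_0u_k+s_1u_{k+1}.
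$$

Multiplied by $P_\infty$, this expression tends to zero. In the argument of Appendix A, the noise in $u_{k+1}$ forces $P_\infty s_1=0$, and the noise in $u_k$ then forces $P_\infty s_0=0$. Since $b\neq0$, the two vectors span $\mathbb R^2$, so $P_\infty=0$ almost surely. $\Diamond$

**Example V.2.** *Necessity of coprimeness.* Suppose that $A$ is stable, $A=DV_1$, and $B=DV_2$, with $\deg D\ge1$. Then $V_1$ and $V_2$ have degree less than $n$, and $V_1B=V_2A$. Their coefficients therefore form a vector $v\ne0$ orthogonal to every $s_j$. By (6), $A(q)\,v^{\rm T}\phi_{k+n}=0$, so $v^{\rm T}\phi_k$ decays exponentially. Hence $v^{\rm T}\mathcal F_kv$, and with it $\lambda_{\min}(\mathcal F_k)$, stays bounded for every input. $\Diamond$

## VI. Conclusions

This paper derived the convergence theorem of [1] from two short linear-algebra lemmas and one variance computation. The argument works with the limiting covariance and never estimates the growth of information. It applies to minimal, noise-free plants, stable or not, when the nominal input and probing noise satisfy (A2) and (A3). Measurement noise and forgetting factors are not treated.

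## Appendix

### A. Proof of Proposition IV.1

*Proof.* Multiplying (6) by $P_\infty$ and using Lemma II.1 gives, on every sample path,

$$
\sum_{j=0}^{2n-1}P_\infty s_j\,u_{k+j}\to0. \tag{10}
$$

Suppose that $\mathbb P(P_\infty\ne0)>0$. Since the $s_j$ span $\mathbb R^{2n}$, there is a largest index $r$ with $\mathbb P(P_\infty s_r\ne0)>0$. This index is deterministic, and the terms of (10) with $j>r$ vanish almost surely.

The matrix $P_\infty$ depends on future noise, so we replace it by $P_k$ and define

$$
X_k\triangleq\sum_{j=0}^{r}P_ks_j\,u_{k+j}.
$$

Since $P_k\to P_\infty$ and $|u_k|\le\bar u+\sigma_0\bar w$, (10) shows that $X_k\to0$ almost surely. Since also $\|P_k\|\le p_0$, the $X_k$ are bounded by a deterministic constant. By bounded convergence,

$$
\mathbb E\|X_k\|^2\to0. \tag{11}
$$

On the other hand, substituting (7) for the newest input $u_{k+r}$ gives

$$
X_k=Y_k+Z_kw_{k+r},\qquad Z_k\triangleq\sigma_{k+r}P_ks_r,
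$$

where $Y_k\triangleq P_k\big(s_r\bar u_{k+r}+\sum_{j<r}s_ju_{k+j}\big)$. Both $Y_k$ and $Z_k$ are bounded and $\mathcal H_{k+r-1}$-measurable. Conditioning on $\mathcal H_{k+r-1}$ and using (A3), followed by bounded convergence, yields

$$
\mathbb E\|X_k\|^2=\mathbb E\|Y_k\|^2+\mathbb E\|Z_k\|^2\ \ge\ \mathbb E\|Z_k\|^2\ \to\ \mathbb E\|\sigma_\infty P_\infty s_r\|^2 .
$$

The last expectation is positive by (9) and the choice of $r$. This contradicts (11). $\square$

### B. Proof of Theorem 1

*Proof.* By Proposition IV.1, $p_k\to0$ almost surely. Fix a sample path on which this holds.

By (8), $\sigma_k\to0$, and $\sigma_k/p_k=\sigma_0p_0^{-\beta}p_k^{\beta-1}\to\infty$ if $\beta<1$. By (4), $\lambda_{\min}(\mathcal F_k)\ge p_k^{-1}-\|P_0^{-1}\|\to\infty$.

Finally, substituting $y_k=\phi_k^{\rm T}\theta$ in (2) and comparing with (3) gives $\hat\theta_{k+1}-\theta=P_{k+1}P_k^{-1}(\hat\theta_k-\theta)$. Hence $\hat\theta_k-\theta=P_kP_0^{-1}(\hat\theta_0-\theta)\to0$. $\square$

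## References

[1] P. Oveissi and A. Goel, "Asymptotically vanishing excitation without loss of parameter convergence," arXiv:2610.12353, 2026.

[2] H.-F. Chen and L. Guo, "Convergence rate of least-squares identification and adaptive control for stochastic systems," *International Journal of Control*, vol. 44, pp. 1459–1476, 1986.

[3] V. Adetola and M. Guay, "Excitation signal design for parameter convergence in adaptive control of linearizable systems," in *Proc. 45th IEEE Conference on Decision and Control*, 2006, pp. 447–452.

[4] C. Cao, N. Hovakimyan, and J. Wang, "Intelligent excitation for adaptive control with unknown parameters in reference input," *IEEE Transactions on Automatic Control*, vol. 52, pp. 1525–1532, 2007.

[5] J. Sternby, "On consistency for the method of least squares using martingale theory," *IEEE Transactions on Automatic Control*, vol. 22, pp. 346–352, 1977.

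[6] C.-F. Wu, "Characterizing the consistent directions of least squares estimates," *Annals of Statistics*, vol. 8, pp. 789–801, 1980.

[7] S. Bittanti, P. Bolzern, and M. Campi, "Recursive least-squares identification algorithms with incomplete excitation: Convergence analysis and application to adaptive control," *IEEE Transactions on Automatic Control*, vol. 35, pp. 1371–1373, 1990.

[8] E. W. Bai and S. S. Sastry, "Persistency of excitation, sufficient richness and parameter convergence in discrete time adaptive control," *Systems & Control Letters*, vol. 6, pp. 153–163, 1985.

[9] M. Green and J. B. Moore, "Persistence of excitation in linear systems," *Systems & Control Letters*, vol. 7, pp. 351–360, 1986.

[10] T. L. Lai and C.-Z. Wei, "On the concept of excitation in least squares identification and adaptive control," *Stochastics*, vol. 16, pp. 227–254, 1986.
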